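# Four Moments Are Necessary and Sufficient for Variance-Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VA-LUCB algorithm of Hou, Tan and Zhong finds the best arm whose variance is below a threshold. It supports its answer with each arm's pull count, sample mean and sample variance. We ask how many samples are lost by relying on so little, and which statistics should be added. For any list of smooth sample averages, we determine the optimal asymptotic sample complexity of algorithms whose answer can be verified from that list, under a mild regularity condition. For the mean and the variance we give it explicitly. We then compare it with the unrestricted optimum, on instances whose means stay away from the ends of the reward interval. The mean and the variance lose an unbounded factor, and no third statistic repairs this. The first $k\ge4$ moments lose a factor $1+O(k^{-2})$, and every choice of $k$ statistics loses $1+\Omega(k^{-2})$. The constraint creates this barrier: without it, $k$ statistics can achieve $1+e^{-\Omega(\sqrt k)}$.

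**Index Terms.** Best arm identification, risk-aware bandits, moment problems, relative entropy.

## I. Introduction

In best arm identification (BAI), an agent samples unknown reward distributions until it can name the best one with error probability at most $\delta$. Hou, Tan and Zhong [1] require the chosen arm to have variance below a threshold. Their algorithm VA-LUCB and their hardness parameter $H_{\mathrm{VA}}$ both describe an arm by its mean and variance alone.

Such a description has a practical merit. A trial is commonly reported as a table of sample sizes, means and standard deviations. A reader can check the conclusion of VA-LUCB from this table, without seeing the raw data or trusting the sampling strategy. We study what this convenience costs in samples, and how the cost falls as columns are added to the table.

### A. Literature Review

Instance-wise lower bounds for BAI come from a change of measure [2]. They are attained as $\delta\to0$ in exponential families [3] and for tail-risk objectives [4], and a general theory appears in [5]. Other constrained problems are studied in [6], [7]. These works do not restrict the evidence on which the answer rests.

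The closest earlier work is by Honda and Takemura [8]. For regret minimization, they minimize a divergence index over all distributions that share the first $k$ empirical moments, and show that the performance approaches the optimum as $k$ grows. Our stopping rule adopts this idea. We are not aware of an earlier rate of convergence, or of a converse covering all choices of statistics.

Sample variances are used to accelerate unconstrained BAI in [9]. Confidence bounds for the variance appear in [10], and those of [11] adapt to the fourth moment, whose role in variance estimation is classical. Nishiyama and Sason [12] found the least relative entropy between distributions on the real line with given means and variances. It is zero when the means agree, so it cannot certify a variance constraint.

Our proofs also borrow the duality of [4], [13], the mixture argument of [4], [14], the robust choice of allocation in [15], and moment matching as used in [16].

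### B. Contributions

We first characterize the sample complexity attainable from a given list of statistics (Theorem 1). For the statistics of VA-LUCB, we make it explicit by solving the extremal problem of [12] on a bounded interval (Theorem 2).

Our main results compare this complexity with the unrestricted one. Four moments come within a constant factor of it, and $k$ moments come within $1+O(k^{-2})$ (Theorem 3). No other choice of statistics improves either the number four or the rate (Theorem 4). Both can be improved when the constraint is absent (Proposition 1).

## II. Problem Setup

Let $\mathcal P$ be the set of distributions on $[0,1]$, and fix $\bar\sigma^2\in(0,1/4)$. An instance is $\nu\in\mathcal P^N$, with means $\mu_i$ and variances $\sigma_i^2$. An arm is *feasible* if its variance is at most $\bar\sigma^2$. Define the disjoint open sets

$$\mathcal O_0=\{\nu:\sigma_i^2>\bar\sigma^2\text{ for all }i\},$$

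$$\mathcal O_j=\{\nu:\sigma_j^2<\bar\sigma^2,\text{ and each }i\ne j\text{ has }\sigma_i^2>\bar\sigma^2\text{ or }\mu_i<\mu_j\},\qquad j\in[N].$$

An instance is *admissible* if it lies in some $\mathcal O_{j^\star}$, which is the assumption made in [1]. An algorithm is $\delta$-PAC if, on every admissible instance, it outputs $j^\star$ with probability at least $1-\delta$. Its number of pulls is $\tau$.

The hardness parameter of [1] is $H_{\mathrm{VA}}=\sum_i\Gamma_i^{-2}$. For $i\ne j^\star$,

$$\Gamma_i=\max\{(\mu_{j^\star}-\mu_i)/2,\ \sigma_i^2-\bar\sigma^2\},$$

where the first entry is omitted if $j^\star=0$. The quantity $\Gamma_{j^\star}$ is the least of $\bar\sigma^2-\sigma_{j^\star}^2$ and the positive values of $(\mu_{j^\star}-\mu_i)/2$.

Our benchmark is $H^\star(\nu)$, defined by

$$\frac1{H^\star(\nu)}=\sup_{w}\ \inf_{Q\notin\mathcal O_{j^\star}}\sum_iw_i\,\mathrm{KL}(\nu_i,Q_i),$$

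where $w$ ranges over probability vectors. The change of measure in [2], [5], together with Lemma 4 below, gives $\mathbb E[\tau]\ge H^\star(\nu)\ln\frac1{2.4\delta}$ for every $\delta$-PAC algorithm and small $\delta$.

A *summary of order* $k\ge2$ is a continuously differentiable map $g=(x,x^2,g_3,\dots,g_k)$ on $[0,1]$ whose coordinates, together with the constant $1$, are linearly independent. Let $S_i(n)$ be the sum of $g$ over the first $n$ rewards of arm $i$. For a vector $n$ of pull counts, the *table* is $(n_i,S_i(n_i))_{i\in[N]}$.

**Definition.** An algorithm is *$g$-certified* at level $\delta$ if there are Borel sets of tables $\mathcal C_0,\dots,\mathcal C_N$ with two properties.

1. Whenever the algorithm outputs $j$, its final table lies in $\mathcal C_j$.
2. On every admissible instance, the probability that some vector $n$ gives a table in $\bigcup_{j\ne j^\star}\mathcal C_j$ is at most $\delta$.

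The sampling strategy and the stopping time may use all the raw rewards. We restrict only the final evidence, because an agent that sees the table after every pull can recover each reward by subtraction.

VA-LUCB is $(x,x^2)$-certified. When it stops, its answer follows from intervals of radius $\sqrt{\ln(2Nn_i^4/\delta)/(2n_i)}$ around the sample means and variances. These hold for all arms and all $n_i\ge2$ with probability at least $1-\delta$.

We call $P\in\mathcal P$ *regular* if $\mathbb E_Pg$ is interior to the convex hull of $g([0,1])$, or if $P$ is finitely supported and determined by $\mathbb E_Pg$. Point masses and distributions with full support are always regular. For the *moment summary* $(x,\dots,x^k)$, every distribution is regular. Indeed, a boundary point forces the support into the at most $k$ zeros of a polynomial, and the moments then fix the masses.

## III. The VA-Cert Algorithm

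### A. Stopping Rule

For $w\in[0,\infty)^N$, with the convention $0\cdot\infty=0$, let

$$D_g(\theta,Q)=\min\{\mathrm{KL}(P,Q):\mathbb E_Pg=\theta\},\qquad Z_j(w,\theta)=\inf_{Q\notin\mathcal O_j}\sum_iw_iD_g(\theta_i,Q_i).$$

Each $Z_j$ is nondecreasing and positively homogeneous in $w$. Write $Z=\max_jZ_j$ and $\hat\theta_i=S_i(n_i)/n_i$. We accept the answer $j$ when

$$Z_j(n,\hat\theta)>\ln\frac1\delta+\sum_i\ln\big(5(n_i+1)^5\big).\tag{1}$$

### B. Sampling Strategy

After a short warm-up, the algorithm commits to an allocation that works throughout a neighbourhood of its estimate.

**Algorithm 1 (VA-Cert).** The inputs are $\bar\sigma^2$, $\delta$ and $g$.

1. Pull each arm $m=N+\lceil\sqrt{\ln(1/\delta)}\rceil$ times. Let $B$ be the ball of radius $2m^{-1/3}$ around $\hat\theta$ in the maximum norm.
2. Choose $\hat w$ to maximize $\inf_{\theta\in B}Z(w,\theta)$ over probability vectors whose entries are positive multiples of $1/m$.
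3. For $t=1,2,\dots$, raise each count to $n_i=\max\{m,\lceil t\hat w_i\rceil\}$. Output $j$ as soon as (1) holds for some $j$.

## IV. Bounds on the Time Complexity

### A. Time Complexity for a Given Summary

With $\theta_i=\mathbb E_{\nu_i}g$, define the hardness parameter $H_g(\nu)$ by

$$1/H_g(\nu)=\sup_wZ_{j^\star}(w,\theta),$$

the supremum being over probability vectors. We write $H_k$ for the moment summary of order $k$. The definitions give $H^\star\le H_g\le H_2$.

**Theorem 1 (Exact complexity).** *VA-Cert is $\delta$-PAC and $g$-certified. On every admissible instance it satisfies*

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\le H_g(\nu).$$

*If the arms are regular, every family of $g$-certified algorithms satisfies $\liminf_{\delta\to0}\mathbb E[\tau]/\ln(1/\delta)\ge H_g(\nu)$.*

To compute $H_2$, we need the least value $\mathsf D(a,b)$ of $\mathrm{KL}(P,Q)$ over $P,Q\in\mathcal P$ whose first two raw moments are $a=(a_1,a_2)$ and $b=(b_1,b_2)$. Let $d$ be the binary relative entropy. Suppose $a_1\ne b_1$ and the roots $x_-<x_+$ of

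$$x^2-a_2=\frac{b_2-a_2}{b_1-a_1}(x-a_1)$$

lie in $[0,1]$. Then put

$$\mathsf D_{\rm two}=d\Big(\frac{a_1-x_-}{x_+-x_-},\frac{b_1-x_-}{x_+-x_-}\Big),$$

and otherwise put $\mathsf D_{\rm two}=\infty$. For $x\in(0,1)$, the masses on $\{0,x,1\}$ that have moments $a$ are

$$p_x(a)=\Big(1-a_1-\frac{a_1-a_2}{x},\ \frac{a_1-a_2}{x(1-x)},\ a_1-\frac{a_1-a_2}{1-x}\Big).\tag{2}$$

Let $\mathsf D_{\rm three}$ be the infimum of $\mathrm{KL}(p_x(a),p_x(b))$ over those $x$ for which both vectors are nonnegative.

**Theorem 2 (Mean and variance).** *For $a\ne b$, we have $\mathsf D(a,b)=\min\{\mathsf D_{\rm two},\mathsf D_{\rm three}\}$. Moreover, $H_2\le H_{\mathrm{VA}}/2$ on every admissible instance.*

### B. Upper Bound for Moments

Let $\mathcal M_\gamma$ consist of the admissible instances, with any number of arms, whose means lie in $[\gamma,1-\gamma]$.

**Theorem 3 (Upper bound).** *For each $\gamma\in(0,1/2)$ there is $C=C(\bar\sigma,\gamma)$ such that, for all $k\ge4$ and $\nu\in\mathcal M_\gamma$,*

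$$H_k(\nu)\le(1+C/k^2)\,H^\star(\nu).$$

Thus the benchmark $H^\star$ can be approached arbitrarily closely, uniformly in the number of arms and in the gaps.

### C. Lower Bound for Arbitrary Summaries

**Theorem 4 (Lower bound).** *Let $0<\gamma\le\bar\sigma^2/128$, and let $g$ be any summary of order $k$.*

*(a) If $k\le3$, then for every $N$ and all small $\Delta>0$, some instance in $\mathcal M_\gamma$ with $N$ regular arms has*

$$H^\star=O(N/\Delta),\qquad H_g=\Omega(N/\Delta^2).$$

*The implied constants depend only on $g$ and $\bar\sigma$.*

*(b) For every $k$, some instance in $\mathcal M_\gamma$ with regular arms has $H_g\ge(1+c/k^2)H^\star$, where $c>0$ depends only on $\bar\sigma$.*

Define the *price* of $g$ as the supremum of $H_g/H^\star$ over instances in $\mathcal M_\gamma$ with regular arms.

**Corollary 1 (Optimality of moments).** *Let $0<\gamma\le\bar\sigma^2/128$. Every summary of order at most three has infinite price. For $k\ge4$, the least price of a summary of order $k$ is $1+\Theta(k^{-2})$, and the first $k$ moments achieve this order.*

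For comparison, the unconstrained problem has $\mathcal O_j=\{\nu:\mu_j>\mu_i\text{ for all }i\ne j\}$.

**Proposition 1 (No constraint).** *In the unconstrained problem with means in $[\gamma,1-\gamma]$, we have $H_2\le(4/\gamma)H^\star$. For each $r\ge5$, there is a summary of order $3r+1$ with $H_g\le(1+C_\gamma e^{-\sqrt r})H^\star$ on all such instances.*

### D. Comparison to Hou *et al.* [1]

- **Upper bounds.** The bound in [1] is $304H_{\mathrm{VA}}\ln(H_{\mathrm{VA}}/\delta)$, stated for finite $\delta$. From the same statistics, the best possible coefficient of $\ln(1/\delta)$ is $H_2\le H_{\mathrm{VA}}/2$.
- **Lower bounds.** The bound $\Omega(H_{\mathrm{VA}}\ln(1/\delta))$ of [1, Theorem 2] is proved for Bernoulli arms. It does not extend to all bounded arms. On the instances of Theorem 4(a), $H_{\mathrm{VA}}=\Omega(N/\Delta^2)$, whereas four moments attain the coefficient $O(N/\Delta)$.

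## V. Sketch of the Proofs

The converse in Theorem 1 must exclude certificates that exploit the exact real values in the table. The following lemma shows that a wrong instance can reproduce those values exactly.

**Lemma 1.** *Let $P$ be regular, $\theta=\mathbb E_Pg$, $D=D_g(\theta,Q)<\infty$ and $\eta\in(0,1)$. For almost every reward sequence drawn from $P$, there is $C<\infty$ with the following property. For each $n$, there is $Q_n\in\mathcal P$ whose first two moments are within $\eta$ of those of $Q$, and under which $n$ independent draws have the observed $g$-sum $S(n)$ with probability at least $e^{-n(D+\eta)-C}$.*

For Theorem 3, we cover the wrong instances by convex pieces. Call $\mathcal A\subset\mathcal P$ an *$M$-cell* if it consists of all distributions whose first two moments lie in a given closed convex set, and if some member has mass at least $1/M$ at each of $0,\frac12,1$. Put

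$$K(P,\mathcal A)=\min_{Q\in\mathcal A}\mathrm{KL}(P,Q).$$

Let $\Psi$ be the set of polynomials $\psi$ of degree at most two that are nonnegative on $[0,1]$ and satisfy $\mathbb E_Q\psi\le1$ for all $Q\in\mathcal A$.

**Lemma 2.** *For an $M$-cell, every $\psi\in\Psi$ is at most $M$ on $[0,1]$, and $K(P,\mathcal A)=\max_{\psi\in\Psi}\mathbb E_P\ln\psi$.*

Four moments determine the mean and variance of $\psi(X)$, and so determine $K$ up to a constant factor. Further moments allow a Chebyshev approximation.

**Lemma 3.** *Let $\mathcal A$ be an $M$-cell, $k\ge4$ and $r=\lfloor k/2\rfloor-1$. If $P$ and $P'$ share their first $k$ moments, then*

$$K(P',\mathcal A)\ge\max\Big\{\frac1{4M},\ 1-\frac{8M^{3/2}}{r^2}\Big\}K(P,\mathcal A).$$

Without the constraint, $\psi$ is affine, so $\ln\psi$ can be singular only at an endpoint. Statistics concentrated near the endpoints then give Proposition 1. With the constraint, the cheapest way for an arm to become both feasible and best may be to acquire an atom at an interior point $c$. In that case $\psi$ is proportional to $(x-c)^2$, and $c$ varies with the instance. A trace argument shows that $k$ statistics cannot resolve all of $2k+2$ candidate locations, which gives Theorem 4(b).

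## VI. Conclusion and Future Direction

To certify the best feasible arm with a near-optimal number of samples, a report should add skewness and kurtosis to the mean and variance. Further moments reduce the loss at the best rate available to smooth sample averages.

Our bounds concern $\delta\to0$, and we have not addressed computation or run experiments. The converses do not cover certificates that depend on the order of the rewards, such as betting martingales. Finite-$\delta$ versions, and the sharp dependence of the price on $\bar\sigma$ and $\gamma$, remain open.

## Appendix A: Preliminaries

The space $\mathcal P$ is weakly compact, and KL is jointly convex and lower semicontinuous. Hence the minima defining $D_g$, $\mathsf D$ and $K$ are attained, and $Z_j(w,\cdot)$ is lower semicontinuous. For bounded $\phi\ge0$ with $\mathbb E_Q\phi>0$, Jensen's inequality gives

$$\mathrm{KL}(P,Q)\ge\mathbb E_P\ln\phi-\ln\mathbb E_Q\phi.\tag{3}$$

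The mean is 1-Lipschitz in total variation. So is the variance, because it equals $\min_c\mathbb E(X-c)^2$. Pinsker's inequality therefore gives

$$\mathrm{KL}(P,Q)\ge2\max\{|\mathbb E_PX-\mathbb E_QX|,\ |\mathrm{Var}\,P-\mathrm{Var}\,Q|\}^2.\tag{4}$$

**Lemma 4.** *Let $Q\notin\mathcal O_j$, $\nu\in\mathcal P^N$ and $\alpha\in(0,1)$. There is an admissible $\tilde Q\notin\mathcal O_j$ such that each $\tilde Q_i$ dominates both $(1-\alpha)Q_i$ and a positive multiple of $\nu_i$.*

Replacing $Q_i$ by $\tilde Q_i$ therefore raises any divergence $\mathrm{KL}(\cdot,Q_i)$ by at most $-\ln(1-\alpha)$, and it makes $D_g(\mathbb E_{\nu_i}g,\tilde Q_i)$ finite.

*Proof.* All mixtures below use small weights. If $j\ge1$ and $\mathrm{Var}\,Q_j\ge\bar\sigma^2$, mix $Q_j$ with $\mathrm{Bern}(1/2)$. By concavity its variance then exceeds $\bar\sigma^2$.

Otherwise, some arm $i\ne j$ is feasible and, if $j\ge1$, has mean at least that of arm $j$. Mix it with the point mass at its own mean, which makes it strictly feasible. If $j\ge1$, use a much smaller weight to mix arm $i$ with the point mass at $1$ and arm $j$ with the point mass at $0$.

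In each case, strict inequalities now exclude $\mathcal O_j$. They survive mixing with $\nu$. They also survive a last generic mixture that makes all means distinct and all variances different from $\bar\sigma^2$. ∎

*Proof of Lemma 2.* The Lagrange basis for $0,\frac12,1$ is at most $1$ on $[0,1]$. Thus $\psi\le\psi(0)+\psi(\frac12)+\psi(1)\le M$, and $\Psi$ is compact. By Fatou's lemma, some $\psi$ maximizes $\mathbb E_P\ln\psi$. The maximum is nonnegative because $1\in\Psi$, and it is at most $K(P,\mathcal A)$ by (3).

Differentiating from $\psi$ toward any $\phi\in\Psi$, with monotone convergence, gives $\int\phi\,dQ_0\le1$ for the measure $dQ_0=dP/\psi$. Write $\mathbf m(\cdot)$ for the moments of orders $0,1,2$. The set

$$\{\mathbf m(Q)-\mathbf m(R):Q\in\mathcal A,\ R\text{ a finite nonnegative measure}\}$$

is closed and convex. If it omitted $\mathbf m(Q_0)$, separation would give a quadratic $\phi\ge0$ with $\int\phi\,dQ_0>\sup_{Q\in\mathcal A}\mathbb E_Q\phi$. After rescaling $\phi$, this contradicts the preceding inequality. Hence $Q_0+R\in\mathcal A$ for some $R$, and $\mathrm{KL}(P,Q_0+R)\le\mathbb E_P\ln\psi$. ∎

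## Appendix B: Proof of Theorem 1

**Step 1: Validity of (1).** Let $\mathcal A_i$ be the set of distributions with the same first two moments as $\nu_i$. Let $\hat P_{i,n}$ be the empirical law of $n$ rewards of arm $i$, and put $K_{i,n}=K(\hat P_{i,n},\mathcal A_i)$. We claim that

$$\mathbb E\,e^{nK_{i,n}}\le e(n+1)^3.\tag{5}$$

If $\nu_i$ is a point mass or is supported on $\{0,1\}$, the method of types gives the bound $n+1$. Otherwise its two moments are interior, so $\mathcal A_i$ is an $M$-cell for some $M$.

Let $\psi$ be the maximizer in Lemma 2 for $\hat P_{i,n}$. The set $\frac n{n+1}\psi+\frac1{n+1}\Psi$ occupies a fraction $(n+1)^{-3}$ of the volume of $\Psi$. Each $\phi$ in it satisfies $\prod_{t\le n}\phi(X_t)\ge e^{nK_{i,n}-1}$. The average of this product over $\Psi$ has expectation at most one, which proves (5).

For $j\ne j^\star$, we have $Z_j(n,\hat\theta)\le\sum_in_iK_{i,n_i}$. Independence, Markov's inequality and a union bound over $n$ show that (1) ever holds for a wrong answer with probability at most

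$$\delta\Big(\frac e5\sum_{n\ge0}(n+1)^{-2}\Big)^N\le\delta.$$

**Step 2: Upper bound.** Theorem 2 gives $H_g<\infty$. Put $\ell=\ln(1/\delta)$. Let $E$ be the event that every arm's average of $g$ stays within $m^{-1/3}$ of $\theta_i$ from sample size $m$ onward. Hoeffding's inequality gives $\mathbb P(E^c)\le e^{-\Omega(m^{1/3})}$.

On $E$, all later estimates lie in $B$, and $B$ lies within $3m^{-1/3}$ of $\theta$. For any probability vector $w$, the grid in Line 2 contains a vector dominating $(1-N/m)w$. Lower semicontinuity thus gives $\inf_BZ(\hat w,\cdot)\ge1/H_g-o(1)$, with a deterministic error term. At step $t$ we have $Z(n,\hat\theta)\ge t(1/H_g-o(1))$, while the threshold is $\ell+O(\ln(t+m))$. So $\tau\le(H_g+o(1))\ell$ on $E$.

Lower semicontinuity also gives a fixed neighbourhood of $\theta$ on which $Z(\mathbf1,\cdot)\ge1/(2H_g)$. Let $L$ be the last sample size at which some arm's average lies outside it. Hoeffding's inequality gives $\mathbb E L^2<\infty$. For $t>mL$ we have $Z(n,\hat\theta)\ge t/(2mH_g)$. The algorithm therefore stops almost surely, with $\tau=O(m(L+\ell))$. By Cauchy–Schwarz, $\mathbb E[\tau\mathbf1_{E^c}]\to0$.

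**Step 3: Proof of Lemma 1.** Let $P'$ attain $D$, and put $f=dP'/dQ$. Richter's theorem [18] states that the expectation of an integrable vector-valued function is a convex combination of finitely many of its values. Applying it under $Q$ to $(x,x^2,f,fg,f\ln f)$, we may assume that $P'$ and $Q$ have finite support.

It suffices to find, for all large $n$, a sample of size $n$ with $g$-sum $S(n)$, a bounded number $J$ of distinct values, and empirical law $\tilde P\ge(1-\eta)P'$. Given such a sample, write $\tilde P=(1-\eta)P'+\eta W$ and take $Q_n=(1-\eta)Q+\eta W$. Convexity gives $\mathrm{KL}(\tilde P,Q_n)\le D$, so the type $\tilde P$ has probability at least $(n+1)^{-J}e^{-nD}$ under $Q_n$. For the finitely many remaining $n$, let $W$ be the observed empirical law and enlarge $C$.

If $P$ is finitely supported and determined by $\theta$, then $P'=P$ and the observed sample will do.

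Suppose instead that $\theta$ is interior. By linear independence, the vectors $g'(y)$ span $\mathbb R^k$. The inverse function theorem shows that the averages $\frac1k\sum_{l\le k}g(y_l)$ fill a ball around some point $z$. Write $\theta=tz+(1-t)\mathbb E_Rg$, with $t\in(0,1)$ and $R$ finitely supported.

Put $\alpha=\eta/2$ and $L_n=\lfloor\alpha tn/k\rfloor$. Choose $n-kL_n$ points from the supports of $P'$ and $R$, so that their counts divided by $n$ converge to $(1-\alpha)P'+\alpha(1-t)R$. Since $S(n)/n\to\theta$, the difference between $S(n)$ and their $g$-sum, divided by $kL_n$, converges to $z$. For large $n$, suitable points $y_1,\dots,y_k$, each repeated $L_n$ times, supply this difference exactly.

**Step 4: Lower bound.** Fix $\eta>0$. For each probability vector $w$, Lemma 4 gives an admissible $Q\notin\mathcal O_{j^\star}$ such that all $D_g(\theta_i,Q_i)$ are finite and

$$\sum_iw_iD_g(\theta_i,Q_i)<1/H_g+\eta.$$

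This inequality persists near $w$, so finitely many such $Q$ serve all $w$. Apply Lemma 1 to each of their arms. Use a tolerance at most $\eta$, small enough that each perturbed instance keeps its answer.

Suppose an algorithm outputs $j^\star$ with counts $n$, and take the $Q$ that serves $n/\tau$. Under the perturbed instance, the observed table has probability at least $\exp(-\tau(1/H_g+2\eta)-C')$. Here $C'$ is almost surely finite and depends on neither $\delta$ nor the algorithm.

That table lies in $\mathcal C_{j^\star}$, so its probability is at most $\delta$. Therefore $\tau\ge(\ell-C')/(1/H_g+2\eta)$ unless the output is wrong, which has probability at most $\delta$. Let $\delta\to0$ and then $\eta\to0$. ∎

## Appendix C: Proof of Theorem 2

First let $a$ and $b$ be interior. Extend $\mathsf D$ to moment triples of finite nonnegative measures by minimizing $\int\ln(dP/dQ)\,dP$. The extension is convex and positively homogeneous. It is finite near our pair, because $Q$ can be chosen to dominate a multiple of $P$. It therefore has a supporting linear functional. That is, there are polynomials $\phi,\chi$ of degree at most two with

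$$\int\ln\frac{dP}{dQ}\,dP\ge\int\phi\,dP-\int\chi\,dQ$$

for all finite $P,Q$, with equality at a minimizing pair.

Testing on multiples of one point mass gives $\chi\ge e^{\phi-1}$ on $[0,1]$. Equality then forces $dP/dQ=\chi=e^{\phi-1}$, $Q$-almost everywhere. So both minimizers are supported on the zeros of $F=\ln\chi-\phi+1\ge0$.

The polynomial $\chi F'=\chi'-\phi'\chi$ has degree at most three. If it vanished identically, comparing degrees would make $\chi$ constant, and so $P=Q$. By Rolle's theorem, $F$ therefore has at most four zeros, counted with multiplicity. Interior zeros count at least twice. The support thus has two points or is of the form $\{0,x,1\}$.

For boundary pairs with $\mathsf D(a,b)<\infty$, mix both moment vectors with those of the uniform law. By convexity this does not increase $\mathsf D$. As the weight tends to zero, a weak limit of the minimizers has the same form of support, and it is optimal by lower semicontinuity.

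A support with two points places $a$ and $b$ on the corresponding chord of the parabola, which gives $\mathsf D_{\rm two}$. The other form gives $\mathsf D_{\rm three}$.

Finally, take $w_i=\Gamma_i^{-2}/2$. Leaving $\mathcal O_{j^\star}$ requires some arm $i$ to change its mean or variance by at least $\Gamma_i$. By (4), $Z_{j^\star}(w,\theta)\ge1$, so $H_2\le\sum_iw_i=H_{\mathrm{VA}}/2$. ∎

## Appendix D: Proofs of the Upper Bounds

*Proof of Lemma 3.* Let $\psi$ attain $K=K(P,\mathcal A)$ in Lemma 2. Put $Y=\psi(X)-1$ and $A=\mathbb E_PY=\mathbb E_{P'}Y$, so that $K\le A$. For $s\in[0,1)$ define

$$G_P(s)=\mathbb E_P\ln(1+sY),\qquad F_P(s)=\mathbb E_P\frac{Y^2}{1+sY},$$

and likewise for $P'$. Then $G_P'(s)=A-sF_P(s)$.

Since $1-s+s\psi\in\Psi$, we have $K(P',\mathcal A)\ge G_{P'}(s)$. For the same reason, the concave function $G_P$ is maximal at $s=1$. Hence

$$sF_P(s)\le A,\qquad G_P(s)\ge sK.\tag{6}$$

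As $1+sY\le M$, the first inequality gives $\mathbb E_PY^2\le MA$.

Four moments determine $\mathbb E\,Y^2$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, we get $G_{P'}(\frac1{2M})\ge\frac A{4M}$. This proves the first bound. The case $P'=P$ also gives $A\le4MK$.

For the second bound, we may assume $r^2>8M^{3/2}$. Let $T_r$ be the Chebyshev polynomial. Fix $s\in(0,1)$, put $a=1-s$, and define

$$T=T_r\Big(\frac{M+a}{M-a}\Big),\qquad R(z)=\frac1T\,T_r\Big(\frac{M+a-2z}{M-a}\Big).$$

Then $R(0)=1$, and $|R|\le1/T$ on $[a,M]$. With $z=1+sY$, the function $Y^2(1-R(z))/z$ is a polynomial in $X$ of degree at most $2(r+1)\le k$. Its expectations under $P$ and $P'$ agree, so

$$(1-1/T)F_{P'}(s)\le(1+1/T)F_P(s).\tag{7}$$

The Taylor coefficients of $T_r$ at $1$ are nonnegative, and $T_r''(1)=r^2(r^2-1)/3\ge r^4/4$. Thus $T-1\ge r^4a^2/(2M^2)$. By (6) and (7),

$$G_P'(s)-G_{P'}'(s)\le\frac{2A}{T-1}\le\frac{16M^3K}{r^4(1-s)^2}.$$

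Integration yields

$$G_{P'}(1-\eta)\ge\Big(1-\eta-\frac{16M^3}{r^4\eta}\Big)K.$$

Take $\eta=4M^{3/2}/r^2$. ∎

*Proof of Theorem 3.* Put $\beta=\min\{\gamma,\bar\sigma^2\}$, and choose $y_0\in(0,\gamma)$ with $d(\gamma,y_0)\ge\ln(1/\beta)$. Consider the sets

$$\mathcal A^1=\{\mathrm{Var}\,X\ge\bar\sigma^2\},\qquad\mathcal A^2_y=\{\mathbb E X\le y\}\quad(y\ge y_0),$$

$$\mathcal A^3_{y,c}=\{\mathbb E X\ge y,\ \mathbb E(X-c)^2\le\bar\sigma^2\}\quad(0\le y\le\min\{c,1-\gamma\},\ c\le1).$$

Each contains a distribution that satisfies its inequalities with slack bounded below in terms of $\bar\sigma$ and $\gamma$. These are, respectively, $\mathrm{Bern}(1/2)$, the point mass at $0$, and the point mass at $\min\{1,c+\bar\sigma/2\}$. Mixing with the uniform law on $\{0,\frac12,1\}$ shows that all the sets are $M$-cells for a single $M=M(\bar\sigma,\gamma)$. Let $1/\rho$ be the factor in Lemma 3, so that $1\le\rho\le1+C/k^2$.

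Let $P_i'$ share $k$ moments with $\nu_i$, and let $Q'\notin\mathcal O_j$, where $j=j^\star$. It suffices to find $Q\notin\mathcal O_j$ with

$$\mathrm{KL}(\nu_i,Q_i)\le\rho\,\mathrm{KL}(P_i',Q_i')\quad\text{for all }i.$$

Whenever $Q_i'$ lies in a cell, Lemma 3 supplies such a $Q_i$ in the same cell. For arms not mentioned below, take $Q_i=\nu_i$.

If $j=0$, some $Q_i'$ is feasible, with mean $c$ say. Use $\mathcal A^3_{0,c}$. If $j\ge1$ and $\mathrm{Var}\,Q_j'\ge\bar\sigma^2$, use $\mathcal A^1$. Otherwise, some feasible $Q_i'$ with $i\ne j$ has mean $c\ge\mathbb E_{Q_j'}X$, and there are three cases.

- If $y_0\le c\le1-\gamma$, use $\mathcal A^3_{c,c}$ for arm $i$ and $\mathcal A^2_c$ for arm $j$.
- If $c>1-\gamma$, use $\mathcal A^3_{1-\gamma,c}$ for arm $i$.
- If $c<y_0$, let $Q_i$ mix $\nu_i$, with weight $\beta$, and the point mass at $1$. It is feasible and has mean at least $1-\gamma$. By data processing, $\mathrm{KL}(\nu_i,Q_i)\le\ln(1/\beta)\le d(\gamma,y_0)\le\mathrm{KL}(P_i',Q_i')$. ∎

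*Proof of Proposition 1.* In a wrong instance, some arm $i$ has mean at least that of arm $j^\star$. Let $y$ be the projection of that mean onto $[\gamma,1-\gamma]$. For arm $i$, either the wrong or the true distribution lies in $\{\mathbb E X\ge y\}$. The same holds for arm $j^\star$ and $\{\mathbb E X\le y\}$. It therefore suffices to compare $K(P,\cdot)$ and $K(P',\cdot)$ on these sets. The spans of our summaries, with constants included, are invariant under $x\mapsto1-x$, so we treat only the second set.

For that set, [13] gives $K(P,\cdot)=\max_{0\le\lambda\le1/y}\mathbb E_P\ln(1+\lambda(X-y))$. Repeat the proof of Lemma 3 with $Y=\lambda(X-y)$ and $M=1/\gamma$. Two moments now determine $\mathbb E\,Y^2$, which gives the first claim.

For the second claim, put $t_l=e^{-l/\sqrt r}$ for $0\le l<r$. Use the statistics $x,\dots,x^{r+1}$, $1/(x+t_l)$ and $1/(1-x+t_l)$. Let $\epsilon=e^{-\sqrt r}$ and $\eta=\epsilon/\gamma$. We may assume $\lambda>0$ and, by the first claim, $13\eta\le1/2$.

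For $0<s\le1-\eta$, we have $1+sY=s\lambda(X+t)$ with $t\ge\epsilon$. Newman [17] showed that $W(x)=\prod_l\frac{x-t_l}{x+t_l}$ satisfies $|W|\le\epsilon$ on $[\epsilon,1]$. Put

$$R(x)=W(t)W(x)\ \text{ if }t\le1,\qquad R(x)=\Big(\frac{1-2x}{1+2t}\Big)^r\ \text{ if }t>1.$$

Then $|R|\le\epsilon$ on $[0,1]$. Except for finitely many $s$, we have $R(-t)=1$, and partial fractions place $(x-y)^2(1-R(x))/(x+t)$ in the span of the statistics and $1$. So (7) holds with $T=1/\epsilon$. Integrating as before gives $G_{P'}(1-\eta)\ge(1-13\epsilon/\gamma)K$. ∎

## Appendix E: Proof of the Lower Bound

### A. Proof of Theorem 4(a)

**Step 1: Construction of instances.** Choose distinct $c_1,c_2,c_3\in[\bar\sigma,1-\bar\sigma]$, close to $1/2$ and less than $2\bar\sigma$ apart. Let $U_a$ be uniform on $\{c_a\pm\bar\sigma\}$. Any two of these pairs interlace. The third divided difference therefore gives a signed measure $\xi_{ab}=-\xi_{ba}$ that annihilates $1,x,x^2$, is negative on pair $a$, and is positive on pair $b$.

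Put $e_{ab}=\int g_3\,d\xi_{ab}$, with $g_3=0$ if $k=2$. If some $e_{ab}=0$, let $\xi=\xi_{ab}$. Otherwise the signs orient the edges of a triangle, and some vertex $a$ has $e_{ab}>0>e_{ab'}$. In that case let $\xi=|e_{ab'}|\xi_{ab}+e_{ab}\xi_{ab'}$.

For small $\alpha>0$, the distribution $R=U_a+\alpha\xi$ differs from $U_a$ but has the same expectation of $g$. Put $c=c_a$ and $f(x)=(x-c)^2-\bar\sigma^2$. Then $\mathbb E_Rf=0$. Also $\kappa=\mathbb E_Rf^2>0$, since $U_a$ is the only distribution with mean $c$ on the zeros of $f$.

Fix a distribution $V$ with full support and variance $\bar\sigma^2+b$, where $b>0$. Give every arm the regular distribution

$$P=(1-\Delta)U_a+\Delta V.$$

By concavity, $\mathrm{Var}\,P\ge\bar\sigma^2+b\Delta$, so $j^\star=0$.

**Step 2: Lower bound on $H_g$.** For small $\Delta$, put $t=2\Delta/\kappa\le1/2$ and

$$P'=(1-\Delta)R+\Delta V,\qquad Q=(1-\Delta)(1-tf)R+\Delta V.$$

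Then $\mathbb E_{P'}g=\mathbb E_Pg$. Moreover $\mathbb E_Qf\le-2\Delta(1-\Delta)+\Delta\le0$, so $Q$ is feasible. By convexity,

$$\mathrm{KL}(P',Q)\le-\mathbb E_R\ln(1-tf)\le t^2\kappa.$$

Every allocation gives some arm weight at most $1/N$. Hence $H_g\ge N\kappa/(4\Delta^2)$.

**Step 3: Upper bound on $H^\star$.** Let $Q$ be any feasible distribution, and put $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P,Q)$. We have $|f|\le1$ and $\mathbb E_Pf^2\le\Delta$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ then gives

$$|\mathbb E_Qf-\mathbb E_Pf|\le2\sqrt\Delta\,\mathsf h+\mathsf h^2.$$

Also $|\mathbb E_PX-c|\le\Delta$ and $|\mathbb E_QX-\mathbb E_PX|\le\mathsf h$. Since $\mathrm{Var}\,X=\bar\sigma^2+\mathbb E f-(\mathbb E X-c)^2$, we obtain

$$b\Delta\le4\sqrt\Delta\,\mathsf h+2\mathsf h^2.$$

Thus $\mathsf h\ge b\sqrt\Delta/6$, and uniform weights give $H^\star\le36N/(b^2\Delta)$. ∎

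### B. Proof of Theorem 4(b)

**Step 1: A family of arms.** Choose $\mu\in(0,1/2)$ such that $u=\mu(1-\mu)-\bar\sigma^2$ lies in $(0,\bar\sigma^2/32]$. Put

$$J=2k+2,\qquad h=\frac1{8J},\qquad c_l=\frac34+lh\quad(l\in[J]),\qquad\epsilon=e^{-5}u,\qquad\omega=\epsilon h^2.$$

Fix $r\in[J]$, and write $c=c_r$ and $\zeta=\bar\sigma^2+(c-\mu)^2$. By (2), there is a distribution on $\{0,c,1\}$ with mean $\mu$ and variance $\bar\sigma^2$, with masses at least $0.48$, $4u$ and $\frac34\bar\sigma^2$. Under it $\zeta=\mathbb E(X-c)^2$, so $\zeta\in[\frac1{16},1]$.

Add mass $\epsilon\zeta/(l-r)^2$ at each $c_l\ne c$, and add $\epsilon$ times Lebesgue measure. The total added is at most $5\epsilon$. Restore the moments of orders $0,1,2$ by adjusting the masses at $0,c,1$. The Lagrange basis for these nodes is bounded by $3$ in absolute value, so each adjustment is at most $15\epsilon<u$.

The resulting distribution $Q$ has mean $\mu$ and variance $\bar\sigma^2$, with

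$$Q(\{0\})\ge0.4,\qquad Q(\{c\})\ge u,\qquad Q(\{1\})\ge\bar\sigma^2/2.$$

Define $dP=\zeta^{-1}(x-c)^2\,dQ$. This distribution has full support, and its mean lies in $[\bar\sigma^2/128,\,0.8]$. It has mass $\omega$ at each $c_l\ne c$ and no mass at $c$. Put $I=\mathrm{KL}(P,Q)\le\ln16<3$.

**Step 2: A perturbation with the same summary.** Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto

$$\mathcal V=\Big\{v:\sum_lv_l=0,\ \sum_lv_l\,g(c_l)=0\Big\}.$$

This subspace has dimension at least $J/2$. Let $\xi$ be the $r$-th column of $\Pi$, so that $\xi_r=\|\xi\|_2^2\le1$. Obtain $P'$ from $P$ by adding $\omega\xi_l$ to the mass at each $c_l$. Then $P'\in\mathcal P$ and $\mathbb E_{P'}g=\mathbb E_Pg$. Direct calculation gives

$$\frac{\mathrm{KL}(P',Q)-I}{\omega}=\sum_{l\ne r}\Big[(1+\xi_l)\ln(1+\xi_l)+\xi_l\ln\frac{(l-r)^2h^2}{\zeta}\Big]+\xi_r\ln\frac{\omega\xi_r}{Q(\{c\})}.$$

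Since $\sum_{l\ne r}\xi_l=-\xi_r$, the first terms in the bracket sum to at most $\sum_{l\ne r}(\xi_l+\xi_l^2)\le0$. Let $\Lambda$ be the matrix with zero diagonal and off-diagonal entries $\ln\big((l-l')^2\big)$. Using $\omega\zeta/(h^2u)\le e^{-5}$, we get

$$\mathrm{KL}(P',Q)-I\le\omega\big[(\Lambda\Pi)_{rr}-5\Pi_{rr}\big].\tag{8}$$

**Step 3: Choice of $r$.** Gaussian kernels are positive semidefinite, and

$$\ln(1+t^2)=\int_0^\infty(1-e^{-st^2})e^{-s}\,\frac{ds}s.$$

So the matrix with entries $\ln(1+(l-l')^2)$ is negative semidefinite on $\mathcal V$. It differs from $\Lambda$ by a symmetric matrix whose absolute row sums are at most $\pi^2/3<4$. Hence $\operatorname{tr}(\Lambda\Pi)\le4\operatorname{tr}\Pi$.

Summed over $r$, the right side of (8) is therefore at most $-\omega J/2$. Fix an $r$ for which

$$\mathrm{KL}(P',Q)\le I-\omega/2.\tag{9}$$

**Step 4: Conclusion.** Let arm $1$ be the point mass at $\mu$, and give the other $N-1$ arms the distribution $P$. Choose $y\in(0,\mu)$ so close to $\mu$ that $\bar\sigma^2+(c-y)^2\le\zeta e^{\omega/4}$.

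Since $c-y\ge1-c$, any feasible $\tilde Q$ with mean at least $y$ has $\mathbb E_{\tilde Q}(X-c)^2\le\bar\sigma^2+(c-y)^2$. Applying (3) with $\phi=(x-c)^2$ gives

$$\mathrm{KL}(P,\tilde Q)\ge I-\omega/4>0.\tag{10}$$

In particular, $P$ itself is not such a distribution, so the instance lies in $\mathcal O_1$.

An instance outside $\mathcal O_1$ either has an arm $i\ge2$ covered by (10), or gives arm $1$ mean below $y$ or variance at least $\bar\sigma^2$. By (4), the latter change costs at least some $b>0$ that does not depend on $N$. Thus

$$H^\star\le\frac1b+\frac{N-1}{I-\omega/4}.$$

On the other hand, replacing any arm $i\ge2$ by $Q$ takes the instance out of $\mathcal O_1$. So (9) gives $H_g\ge(N-1)/(I-\omega/2)$. For large $N$,

$$\frac{H_g}{H^\star}\ge1+\frac\omega{13},\qquad\omega=\frac{e^{-5}u}{256(k+1)^2}.\qquad∎$$
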